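\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\title{\bf A Short Proof of the Non-Equivalence of\\
Open-Loop and Closed-Loop Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Yong and Zhang found a path dependent stochastic control problem whose value is
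$0$ over open-loop controls and $1$ over closed-loop controls. Their proof uses
Tsirelson's theorem, Blumenthal's $0$-$1$ law and a limiting construction. We
prove their result, for the same example, from Girsanov's theorem and the fact
that only countably many disjoint events can have positive probability.
Tsirelson's theorem is not used and follows as a corollary. The same idea gives
the values $0$ and $1$ in a state dependent problem with Lipschitz dynamics, a
controlled degenerate diffusion coefficient and a discontinuous terminal payoff.

\section{Introduction}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, and let a control
$\alpha$ with values in a set $A$ steer the $\R^n$-valued process
\begin{equation}\label{SDE}
X_t=x_0+\int_0^t b(s,X_{[0,s]},\alpha_s)\,ds
       +\int_0^t\sigma(s,X_{[0,s]},\alpha_s)\,dB_s .
\end{equation}
The aim is to maximize $\E[g(X)]$. An \emph{open-loop} control observes the
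noise $B$, and a \emph{closed-loop} control observes the state $X$. Write
$V_0^o$ and $V_0^c$ for the two optimal values. For sufficiently regular data
they coincide, since both are given by the unique viscosity solution of an HJB
equation; see Fleming--Soner \cite{FS} and Yong--Zhou \cite{YZhou}.

Yong--Zhang \cite[Example 3.2]{YZ} showed that $V_0^o=0<1=V_0^c$ can occur when
$g$ is path dependent and discontinuous. Their payoff is $1$ on the event $E$
that the control agrees with Tsirelson's drift, and $0$ otherwise. The
difficulty is to show that $\PP(E)=0$ for every open-loop control. Tsirelson's
theorem \cite{T}, that his equation has no strong solution, gives only
$\PP(E)<1$. To close this gap, \cite{YZ} applies Blumenthal's $0$-$1$ law to the
event that the agreement holds near time $0$, and then builds a strong solution
as a limit of modified controls. The usual proof of Tsirelson's theorem requires
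in turn a computation of conditional Fourier coefficients and martingale
convergence; see Rogers--Williams \cite[V.18]{RW} and Yano--Yor \cite{YY}.

The purpose of this note is to replace all of these steps by one observation.
Add a constant $c\in[0,1)$ to an open-loop control, modulo $1$. On $E$, the new
state path determines $B$, hence the original control, hence $c$. So different
values of $c$ send $E$ into disjoint sets of paths. One of these uncountably
many sets must be Wiener null, and Girsanov's theorem then gives $\PP(E)=0$.

The ingredients are classical. The counting is in the spirit of Vitali's
construction of a non-measurable set. The rotation symmetry of Tsirelson's
equation is well known; see \'Emery--Schachermayer \cite{ES} and the result of
Akahori--Uenishi--Yano \cite{AUY} recalled in \cite[Theorem 3.2]{YY}. This
symmetry violates pathwise uniqueness, which also rules out strong solutions,
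because strong existence and uniqueness in law imply pathwise uniqueness
(Cherny \cite{Ch}). That route again gives only $\PP(E)<1$. The idea of studying
strong solvability through the injectivity of the map from solution to noise goes
back at least to Bene\v{s} \cite{Be}. We have not compared our argument with
that paper in detail, and we claim no priority for it as a proof of Tsirelson's
theorem. Our point is that the symmetry can be used directly on the event $E$,
whatever its probability.

We fix the setting in \S\ref{sec-form} and give the proof in \S\ref{sec-main}.
In \S\ref{sec-further}, which is not needed for the main result, we apply the
idea to a state dependent problem with controlled diffusion.

\section{The Problem Formulation}\label{sec-form}

We use the formulation of \cite[\S2]{YZ}. Let $\X_n:=C([0,T];\R^n)$, with its
Borel $\sigma$-field. The functions $b,\sigma,g$ are bounded and Borel. We write
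$\F^B,\F^X$ for the augmented filtrations generated by $B$ and $X$.

\begin{definition}
A \emph{weak solution} of \eqref{SDE} is a filtered probability space
$(\Omega,\mathcal F,\F,\PP)$ carrying a Brownian motion $B$ and progressively
measurable processes $X,\alpha$, with $\alpha$ valued in $A$, such that
\eqref{SDE} holds a.s. The value $V_0^o$ (resp.\ $V_0^c$) is the supremum of
$\E^{\PP}[g(X)]$ over the weak solutions for which $\alpha$ is
$\F^B$-progressively measurable (resp.\ $\F^X$-progressively measurable).
\end{definition}

The payoff may also depend on $B$. As in \cite{YZ}, one then regards the pair
$(B,X)$ as the state. We shall use two textbook facts.

\smallskip
$\bullet$ \emph{Girsanov's theorem} \cite[\S3.5]{KS}. If $W$ is a Brownian
motion under $\PP$ and $\beta$ is bounded and progressively measurable, then
$W+\int_0^\cdot\beta_s\,ds$ is a Brownian motion, for the same filtration, under
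a probability equivalent to $\PP$. In particular,
\begin{equation}\label{null}
\PP\Big(W+\int_0^\cdot\beta_s\,ds\in N\Big)=0
\quad\text{for every Borel set $N$ of Wiener measure zero.}
\end{equation}

$\bullet$ \emph{The Doob--Dynkin lemma}. A random vector that is measurable for
the completion of $\sigma(B)$ is a.s.\ equal to $f(B)$ for some Borel function
$f$.

\section{The Counterexample}\label{sec-main}

Fix times $T=t_0>t_{-1}>t_{-2}>\cdots$ decreasing to $0$, and let
$\theta(x)\in[0,1)$ be the fractional part of $x\in\R$. Tsirelson's drift is
\begin{equation}\label{mu}
\mu(t,\x):=\theta\Big(\frac{\x_{t_k}-\x_{t_{k-1}}}{t_k-t_{k-1}}\Big),
\qquad \x\in\X_1,\quad t\in[t_k,t_{k+1}),\quad k\le-1,
\end{equation}
with $\mu:=0$ at $t=0$ and $t=T$. The following is \cite[Example 3.2]{YZ}.

\begin{theorem}[Yong--Zhang]\label{thm-main}
Let $A=[0,1]$, let $B$ be one dimensional, and let
\begin{equation}\label{X}
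X_t=\int_0^t\alpha_s\,ds+B_t .
\end{equation}
Let the payoff be $1_D(B,X)$, where
\begin{gather*}
D:=\Big\{(\omega,\x)\in\X_2:\ \int_0^T|\alpha^*(t,\omega,\x)-\mu(t,\x)|\,dt=0\Big\},\\
\alpha^*(t,\omega,\x):=0\vee\Big[\limsup_{h\downarrow0}
\frac{(\x-\omega)_t-(\x-\omega)_{(t-h)^+}}{h}\Big]\wedge1 .
\end{gather*}
Then $V_0^o=0$ and $V_0^c=1$.
\end{theorem}

\begin{proof}
For any weak solution of \eqref{X}, Lebesgue's differentiation theorem gives
$\alpha^*(t,B,X)=\alpha_t$ for a.e.\ $t$. The expected payoff is therefore
$\PP(E)$, where
\[
E:=\{\alpha_t=\mu(t,X)\text{ for a.e. }t\}.
\]
Define the Borel map $\Phi:\X_1\to\X_1$ by
$\Phi(\x):=\x-\int_0^\cdot\mu(s,\x)\,ds$.

\smallskip
\emph{Closed-loop controls.} Let $X$ be a Brownian motion. By Girsanov's
theorem, $B:=\Phi(X)$ is a Brownian motion under an equivalent probability
$\PP$. With $\alpha_t:=\mu(t,X)$ we get a weak solution of \eqref{X} with
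$\PP(E)=1$. This control is progressively measurable for $\F^X$, and so also
for $\F^{(B,X)}$. Hence $V_0^c=1$.

\smallskip
\emph{Open-loop controls.} Take any weak solution with $\alpha$ progressively
measurable for $\F^B$. For $c\in[0,1)$ put
\[
X^c_t:=\int_0^t\theta(\alpha_s+c)\,ds+B_t .
\]
On $E$, the control is a.e.\ equal to a constant $a_k$ on each interval
$[t_{k-1},t_k)$, so $X^c-X$ is affine there with slope
$\theta(a_k+c)-a_k\in c+\mathbb Z$. By \eqref{mu}, this gives
\begin{equation}\label{shift}
\mu(t,X^c)=\theta\big(\mu(t,X)+c\big),\quad 0<t<T,\qquad\text{on }E.
\end{equation}
The right side equals $\theta(\alpha_t+c)$ for a.e.\ $t$, and thus
\begin{equation}\label{noise}
\Phi(X^c)=B\qquad\text{on }E.
\end{equation}

Since $X$ is $\F^B$-adapted, $\mu(t_{-1},X)=f(B)$ a.s.\ for some Borel function
$f$. Set
\[
\varphi(\x):=\theta\big(\mu(t_{-1},\x)-f(\Phi(\x))\big),\qquad \x\in\X_1 .
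\]
By \eqref{shift} and \eqref{noise}, for each $c\in[0,1)$ we have
$\varphi(X^c)=c$ a.s.\ on $E$. The Borel sets $\{\varphi=c\}$ are disjoint, so
only countably many of them have positive Wiener measure. Choose $c\in[0,1)$ for
which $\{\varphi=c\}$ is Wiener null. Then, by \eqref{null},
\[
\PP(E)\le\PP\big(\varphi(X^c)=c\big)=0 .
\]
Hence $V_0^o=0$.
\end{proof}

\begin{remark}
(i) Tsirelson's theorem is a corollary. If $X_t=\int_0^t\mu(s,X)\,ds+B_t$ had an
$\F^B$-adapted solution, then $\alpha_t:=\mu(t,X)$ would be an open-loop control
with $\PP(E)=1$.

(ii) The open-loop assumption provides the function $f$. The infinite grid is
what makes \eqref{shift} true: every interval has a predecessor from which it
inherits the shift $c$. On a finite grid the identity would fail on the first
interval.
\end{remark}

\section{Some Further Discussions}\label{sec-further}

In \cite[Remark 3.3(i)]{YZ} it is asked whether the two values can differ when
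the data are state dependent, or when the control enters the diffusion
coefficient. We give an example with both features. It is built on the planar
version $dZ=(Z/|Z|)\,dB$ of Tanaka's equation, whose rotation invariance takes
the place of \eqref{shift}. A related rotation invariant equation without strong
solutions was studied by Cox--Robinson \cite{CR}; in their control problem the
strong and weak values agree. We identify $\R^2$ with $\C$.

\begin{proposition}\label{prop-state}
Let $A=\{a\in\C:|a|=1\}$, let $B$ be a planar Brownian motion, and let the state
$X=(Z,Y)\in\C\times\R$ satisfy
\[
Z_t=\int_0^t\alpha_s\,dB_s,\qquad
Y_t=\int_0^t\Big(\big|Z_s-|Z_s|\alpha_s\big|\wedge1\Big)\,ds,
\]
with payoff $1_{\{Y_T=0\}}$. Then $V_0^o=0$ and $V_0^c=1$.
\end{proposition}

\begin{proof}
Put $u(z):=z/|z|$ for $z\ne0$, and $u(0):=1$. By L\'evy's characterization, the
integral of an $A$-valued progressively measurable process against a planar
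Brownian motion is a planar Brownian motion. So in any weak solution $Z$ is a
planar Brownian motion, and a.s.\ $Z_t\neq0$ for $t=T$ and for a.e.\ $t$. The
expected payoff is therefore $\PP(E)$, where now
$E:=\{\alpha_t=u(Z_t)\text{ for a.e. }t\}$.

Starting from a planar Brownian motion $Z$, set $\alpha:=u(Z)$,
$B:=\int_0^\cdot\bar\alpha_s\,dZ_s$ and $Y:=0$. This is a closed-loop weak
solution with $\PP(E)=1$, so $V_0^c=1$.

Next let $\alpha$ be open-loop, so that $Z_T=f(B)$ a.s.\ for some Borel function
$f$. Let $\Psi:\X_2\to\X_2$ be a Borel version of the It\^o integral
$\int_0^\cdot\overline{u(\z_s)}\,d\z_s$ on the planar Wiener space.
Approximation by simple integrands shows that
$\Psi(W)=\int_0^\cdot\overline{u(W_s)}\,dW_s$ a.s.\ for every planar Brownian
motion $W$. For $\lambda\in A$, the process $\lambda Z$ is a planar Brownian
motion and $u(\lambda Z_t)=\lambda u(Z_t)$ for a.e.\ $t$. Since
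$B=\int_0^\cdot\bar\alpha_s\,dZ_s$, we get
\[
\Psi(\lambda Z)-B=\int_0^\cdot\big(\overline{u(Z_s)}-\bar\alpha_s\big)\,dZ_s
\quad\text{a.s.}
\]
Both components of this continuous martingale have zero quadratic variation on
$E$, so it vanishes a.s.\ on $E$. Thus, a.s.\ on $E$, the path $\lambda Z$
belongs to
\[
S_\lambda:=\big\{\z\in\X_2:\ \z_T=\lambda f(\Psi(\z))\ne0\big\}.
\]
The Borel sets $S_\lambda$, $\lambda\in A$, are disjoint, so one of them is
Wiener null. For that $\lambda$ we have
$\PP(E)\le\PP(\lambda Z\in S_\lambda)=0$. Hence $V_0^o=0$.
\end{proof}

\begin{remark}
In Proposition \ref{prop-state}, $b$ and $\sigma$ are bounded, continuous and
uniformly Lipschitz in the state. The diffusion coefficient is degenerate, since
$Y$ carries no noise, and $g$ is upper semicontinuous but not continuous. We do
not settle whether there is a state dependent counterexample in which the
control enters only the drift.
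\end{remark}

\end{document}
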